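\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\ARL}{\operatorname{ARL}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ve}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
\Large A NEYMAN--PEARSON LEMMA FOR CONTROL CHARTS\\ WITH A FINITE BUFFER
\end{center}
\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Moving averages, weighted sums and runs rules all base their decision on a buffer holding the last $M$ observations. We ask how quickly any such chart can detect a change. For an arbitrary pair of equivalent distributions, an arbitrary buffer length and an arbitrary in-control average run length, we determine the smallest possible delay up to a factor $2$ on either side. The key is an exact identity: the ratio of the two average run lengths of a buffer chart is a mean of likelihood ratios of observations which are still in the buffer. We apply it to the binary chart of Rafaj\l owicz and Steland, which counts the positive observations in the buffer. Up to an additive term of order $M$, this chart is within a factor $13/2$ of the best distribution-free buffer chart, simultaneously for all error distributions and all upward jumps. For small jumps the factor tends to $1$. Thus the binary chart is asymptotically uniformly optimal for small jumps, even against competitors which use the raw data and are tuned to the true model. We also show that the restriction to small jumps is necessary, and that the classic $Np$ chart loses an unbounded factor.
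\end{abstract}

\section{Introduction}

Many control charts forget everything except the last $M$ observations. Examples are moving averages and weighted sums \cite{Lai74}, the numerous runs rules \cite{CW87,Klein00}, and window-limited likelihood ratio schemes \cite{Lai95,Lai98}. New members of this family continue to be proposed, and they are usually ranked by tables of average run lengths (ARLs); see \cite{Knoth21} for a critical account. Such comparisons cannot tell how much room for improvement is left.

Our starting point is the binary chart of Rafaj\l owicz and Steland \cite{RS09}. It stores the signs of the last $M$ observations and signals when too many of them agree. Those authors recommend it for very small jumps of unknown size under an unknown error distribution. Their evidence consists of simulations and a functional central limit theorem. This raises a question of optimality. Is counting signs the best use of the buffer, or could weights, patterns, or the magnitudes of the observations do substantially better?

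The optimality results known to us do not answer this question. Without a restriction on memory, the CUSUM chart is optimal \cite{Lorden71,Mou86}. Window-limited schemes retain first-order optimality if the buffer is at least as long as the CUSUM delay \cite{Lai95,Lai98}. For a given buffer, small jumps are precisely those for which this fails. Another line of work maximizes the probability of detection before a deadline \cite{PK13,TH26}; there the window restricts the delay and not the memory. For transient changes, moving averages have been derived by optimizing within the class of window-limited CUSUM charts \cite{GFN12}.

For $M=1$ the Neyman--Pearson lemma settles the matter. For $M>1$ it controls only the probability that one given buffer produces a signal. Signals from overlapping buffers come in clusters, and the ARL depends on the size of these clusters. That size varies between $1$ and the order of $M$, and it changes both with the chart and with the distribution of the data.

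In this paper we prove a substitute for the Neyman--Pearson lemma in which reciprocal ARLs take the place of probabilities. It has a converse, and together they determine the optimal delay of buffer charts within absolute constants, without asymptotics and without moment conditions. From the lower bound we deduce the optimality of the binary chart for small jumps.

Several of our tools are borrowed. Starting a new martingale at every time instant is the gambling argument of Li \cite{Li80} for waiting times of patterns, see also \cite{GO81}, and it underlies the analysis of the Shiryaev--Roberts chart \cite{Pollak87}. The new step is to build in-control martingales from the out-of-control run lengths of the chart under study. Our converse thins signals according to an equilibrium measure, in the spirit of capacity estimates for Markov chains \cite{BPP95}. The estimates for moving counts use classical arguments from scan statistics \cite{Naus82,Janson84,AGW90}, and the reduction to signs uses the least favorable distribution of the sign test \cite[Section~3.8]{LR05}.

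Section~\ref{Model} introduces the model and the class of buffer charts. The main results are stated in Section~\ref{Results}. Section~\ref{Design} discusses their use in design, and Section~\ref{Compare} compares the binary chart with two specific rivals. All proofs are given in the appendix.

\section{Statistical model and buffer charts}\label{Model}

\subsection{Change-point model}

Let $X_1,X_2,\ldots$ be independent observations with values in a measurable space $\mathcal X$. Their law is $P_0$ before an unknown change-point and $P_1$ from the change-point on. We assume only that $P_0$ and $P_1$ are mutually absolutely continuous. To allow for randomized charts, each $X_n$ includes an independent mark $U_n$, which is uniform on $(0,1]$ under both laws.

We write $\PP_0,\E_0$ if all observations have law $P_0$, and $\PP_1,\E_1$ if all have law $P_1$. Put $\calF_n=\sigma(X_1,\ldots,X_n)$ and
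\[
 \Lambda_{i,n}=\prod_{l=i}^n\frac{dP_1}{dP_0}(X_l),
\]
an empty product being $1$.

\subsection{Buffer charts}

A {\em buffer chart of length $M$} is given by arbitrary measurable sets $A_j\subset\mathcal X^j$, $1\le j\le M$. We say that the segment $[i,n]$ {\em fires} if its length $j=n-i+1$ is at most $M$ and $(X_i,\ldots,X_n)\in A_j$. The run length is
\[
 T=\inf\{n\ge1:\ [i,n]\text{ fires for some }i\ge1\}.
\]
Every fixed rule based on the last $M$ observations is obtained by using $A_M$ alone. The sets $A_j$ with $j<M$ permit signals before the buffer is full. If all $A_j$ are null sets, then $T=\infty$ almost surely and we read $1/\E T$ as $0$. Otherwise $\E_0T$ and $\E_1T$ are finite.

Observations taken before the change can only add firing segments. Hence $\E_1T$ is also the worst-case delay in the sense of Lorden \cite{Lorden71}. The quantity of interest is
\[
 D_{\opt}(\gamma)=\inf\{\E_1T:\ T\text{ is a buffer chart of length }M,\ \E_0T\ge\gamma\},
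 \qquad\gamma\ge1 .
\]

Our benchmark is the window-limited CUSUM chart. For $K>0$ let
\[
 C_n=\max_{\max(1,n-M+1)\le i\le n}\Lambda_{i,n},\qquad
 V_K=\inf\{n\ge1:C_n>K\},\qquad D(K)=\E_1V_K .
\]
The function $D$ is non-decreasing, with values in $[1,\infty]$.

\subsection{The binary chart and its competitors}\label{Binary}

For the application we adopt the setting of \cite{RS09}. The observations are
\begin{equation}\label{obs}
 Y_n=\ve_n+m\,\eins\{n\ge1\},
\end{equation}
where the errors are i.i.d.\ with a law $F$ such that $\PP(\ve_n\ge0)=1/2$. Neither symmetry nor a density is needed. The observations with $n\le0$ are pre-run data which fill the buffer. Thus the run length $T^{\pre}$ is the first $n\ge1$ at which some segment $[i,n]$ fires, where now $i\le0$ is allowed. Clearly $T^{\pre}\le T$. For a chart $A$ we denote by $\ARL(A)$ the mean of $T^{\pre}$ in model \eqref{obs}. We assume throughout that
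\[
 p=\PP(\ve_n+m\ge0)\in(1/2,1),\qquad\text{and put}\quad q=1-p .
\]

Let $Z_n=\eins\{Y_n\ge0\}$ and $J_n=Z_{n-M+1}+\cdots+Z_n$. The one-sided {\em binary chart} $B$ signals as soon as $J_n\ge r$. Here $r$ is an integer with $M/2<r\le M$, and we define $k$ by
\[
 r=M/2+k\sqrt M/2 .
\]
(In \cite{RS09} the count is evaluated one time unit later.) In all statements about this chart, $\gamma$ denotes its in-control ARL with pre-run data.

We call a buffer chart of length $M$ {\em valid} if $\E T^{\pre}\ge\gamma$ whenever all observations are independent and satisfy $\PP(Y_n\ge0)=1/2$. They need not be identically distributed. The chart $B$ is valid, and so is every chart which keeps this guarantee under the martingale difference condition of \cite{RS09}. A chart which uses only signs and marks is valid as soon as its ARL for fair signs is at least $\gamma$. A valid chart may use the raw observations, and it may be designed for the true $F$ and $m$.

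We measure the jump relative to the control limit by
\[
 c=\frac{p-1/2}{r/M-1/2}.
\]
So $c=1$ means that the jump moves the mean of $J_n$ exactly to the limit, and small jumps correspond to small $c$.

\section{Optimality results}\label{Results}

Wald's likelihood ratio identity involves all observations up to the stopping time. Our first result says that for a buffer chart only the contents of the buffer matter.

\begin{theorem}\label{identity}
\begin{itemize}
\item[(i)] Let $T$ be a buffer chart of length $M$ with finite ARLs. There are $\calF_T$-measurable weights $w_i\ge0$, $\max(1,T-M+1)\le i\le T$, with $\sum_iw_i=1$, such that
\begin{equation}\label{ident}
 \frac{\E_0T}{\E_1T}=\E_0\sum_i w_i\Lambda_{i,T}\ \le\ \E_0C_T .
\end{equation}
\item[(ii)] For every horizon $N$,
\[
 \PP_1(T\le N)\le\E_0\bigl[\max(1,C_T);\,T\le N\bigr].
\]
This part remains true if the sets $A_j$ and the two laws depend on time.
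\end{itemize}
\end{theorem}

Part (ii) covers an arbitrary change-point, time-varying control limits, and the buffer length strategies of \cite{RS09} with values at most $M$. One cannot replace $C_T$ by the likelihood ratio of the full buffer, even at the cost of a constant.

\begin{example}
Let the observations be Bernoulli with success probabilities $p_0<p_1$, and signal after $M$ consecutive failures. Then $\E_iT=((1-p_i)^{-M}-1)/p_i$. As $M\to\infty$, the ratio $\E_0T/\E_1T$ exceeds the likelihood ratio of the signalling buffer by the factor $p_1/p_0$, which can be arbitrarily large.
\end{example}

We now come to the general main result. For $M=1$, its first part is the familiar bound $P_1(A)\le KP_0(A)+P_1(dP_1/dP_0>K)$ for the power of a test.

\begin{theorem}\label{NP}
Let $P_0$, $P_1$ and $M$ be as in Section~\ref{Model}, and let $\gamma\ge1$ and $K>0$.
\begin{itemize}
\item[(i)] Every buffer chart of length $M$ satisfies
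\[
 \frac1{\E_1T}\le\frac K{\E_0T}+\frac1{D(K)} .
\]
\item[(ii)] There is a buffer chart of length $M$ with
\[
 \E_0T\ge\gamma\qquad\text{and}\qquad\E_1T\le D(K)+\max\{D(K),\gamma/K\}.
\]
\item[(iii)] With $K_*=\inf\{K>0:KD(K)\ge\gamma\}$,
\[
 \frac12\,\frac\gamma{K_*}\ \le\ D_{\opt}(\gamma)\ \le\ 2\,\frac\gamma{K_*}.
\]
\end{itemize}
\end{theorem}

The chart in (ii) is a thinned window-limited CUSUM chart. It passes on a threshold crossing with a probability which is small if further crossings are likely to follow under $P_1$. This saves false alarms at little cost in delay.

\begin{remark}
The constant $1/2$ is best possible already for $M=1$. Let $\gamma>4$, and let $P_0$ give the masses $\epsilon$, $1/2$ and $1/2-\epsilon$ to three points. Obtain $P_1$ by moving the mass $1/\gamma$ from the third point to the first. For small $\epsilon$ we have $K_*=1+\gamma\epsilon$, while the Neyman--Pearson lemma gives $D_{\opt}(\gamma)=\gamma/2$.
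\end{remark}

The chart of Theorem~\ref{NP}(ii) depends on both laws. The binary chart depends on neither, and yet it comes close to the lower bound for all of them at once. For a binomial variable $S$ with parameters $M$ and $p$ put
\[
 b_p(s)=\PP(S=s),\qquad e_p(s)=\E(s-S)^+,\qquad a_p(s)=\frac{b_p(s)\,e_p(s)}M .
\]
For $0<c<1$ define
\[
 R(c)=\min\Biggl\{\frac{13}2,\ \biggl(c+\frac{c^{-4c/(3-3c)}}{\sqrt{1-c}}\biggr)^{2}\Biggr\}.
\]
Then $R(c)=1+O(c\log(1/c))$ as $c\to0$.

\begin{theorem}\label{main}
Let $M$, $r$, $F$ and $m$ be as in Section~\ref{Binary}.
\begin{itemize}
\item[(i)] If $r-Mp\ge2\sqrt{Mq}$, then for every valid chart $A$
\[
 \ARL(B)\le\frac1{a_p(r)}+M,\qquad
 \ARL(A)\ge\frac1{R(c)\,a_p(r)}-6M .
\]
In particular,
\[
 \ARL(B)\le R(c)\,\ARL(A)+40M .
\]
\item[(ii)] If $r-Mp<2\sqrt{Mq}$, then $\ARL(B)\le C_0M$ with an absolute constant $C_0$.
\end{itemize}
\end{theorem}

For small jumps the two bounds in (i) meet. We write $x\sim y$ for $x/y\to1$.

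\begin{corollary}\label{small}
Let $M$, $r$, $F$ and $m$ vary in any way such that $k\to\infty$ and $c\to0$. Then
\[
 \inf_{A\ \mathrm{valid}}\ARL(A)\ \sim\ \ARL(B)\ \sim\ \frac M{(r-Mp)\,b_p(r)}
 \ \sim\ \frac\gamma{(2p)^r(2q)^{M-r}} .
\]
\end{corollary}

This is a statement about the ARL itself and not about its logarithm. No rate is imposed on $c\to0$, so the gain $\gamma/\ARL(B)$ may tend to infinity rapidly. In this range the binary chart plays the role among buffer charts which the sign test plays among tests for a median.

\section{Consequences for control chart design}\label{Design}

Suppose that the buffer length is prescribed and that small jumps are to be detected.

\begin{itemize}
\item[(i)] If nothing is known about the errors except their median, Corollary~\ref{small} shows that weights, runs rules, randomization and the magnitudes of the observations bring no gain to first order. Only $r$ has to be chosen.
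\item[(ii)] For $k\ge\sqrt2$, Lemma~\ref{count} below gives
\begin{equation}\label{gammabounds}
 1/a_{1/2}(r)-4M\ \le\ \gamma\ \le\ 1/a_{1/2}(r)+1 .
\end{equation}
For $M=12$ and $r=11$ this yields $771\le\gamma\le821$. The simulated value $395$ reported in \cite{RS09} for the corresponding two-sided chart is about half as large, as one would expect.
\item[(iii)] If both laws are known, Theorem~\ref{NP} provides a benchmark for any proposed chart. Its evaluation requires only out-of-control simulations of $V_K$.
\end{itemize}

The results have two limitations. First, because of its additive term, Theorem~\ref{main} is informative only when the delay is long compared with the buffer. This excludes the designs tabulated in \cite{RS09}; for delays of a few buffer lengths we have only Theorems~\ref{identity} and~\ref{NP}. Second, we do not determine the best factor $R(c)$ for fixed $c\in(0,1)$.

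\section{Comparison with other charts}\label{Compare}

The classic $Np$ chart inspects non-overlapping samples and signals at the end of a sample whose count is too large. The binary chart was proposed in \cite{RS09} as an improvement on it. The next result confirms this for intermediate jumps, and it shows that a bounded loss as in Theorem~\ref{main} is not shared by all reasonable charts.

\begin{proposition}\label{classic}
Let $k\to\infty$, while $c$ stays in a compact subset of $(0,1)$ and $r/M$ stays bounded away from $1$. Consider classic $Np$ charts for the signs, with sample size at most $M$ and in-control ARL at least $\gamma$. Then their out-of-control ARL, divided by $\ARL(B)$, tends to infinity.
\end{proposition}

On the other hand, the binary chart can be beaten if the jump is not small.

\begin{proposition}\label{sharp}
Fix $p\in(1/2,1)$ and let $r=M$, so that $c=2p-1$. Then
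\[
 \liminf_{M\to\infty}\frac{\ARL(B)}{\inf_{A\ \mathrm{valid}}\ARL(A)}
 \ \ge\ \sup_{0<x<1}\Bigl\{\frac x{q+px}+\frac{1-x}{2p(1+x)}\Bigr\}\ >\ 1 .
\]
Consequently, there is no $c\in(0,1)$ for which $R(c)$ can be replaced by $1$ in Theorem~\ref{main}, and $13/2$ cannot be replaced by a number below $3/2$.
\end{proposition}

\appendix

\section{Proofs of the main results}

\subsection{Restarting a chart}

Let $T_i$ be the first time $n$ at which a segment $[l,n]$ with $l\ge i$ fires. Then $T=T_1\le T_2\le\cdots$, and $T_i$ is a function of $X_i,X_{i+1},\ldots$ For i.i.d.\ observations, $T_i-(i-1)$ has the law of $T$.

\begin{lemma}\label{restart}
Let the observations be i.i.d., let $T,T'$ be buffer charts, and let $\tau$ be a finite stopping time. If $\E T<\infty$, then
\begin{equation}\label{R1}
 \PP(T\le\tau)\,\E T\le\E(T\wedge\tau).
\end{equation}
Moreover, in all cases,
\begin{equation}\label{R2}
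 \PP(T\le n)\le\frac n{\E T},\qquad
 \frac1{\E(T\wedge T')}\le\frac1{\E T}+\frac1{\E T'} .
\end{equation}
The filtration may also contain independent pre-run data.
\end{lemma}

\begin{proof}
We have $T\le T\wedge\tau+\eins\{T>\tau\}(T_{\tau+1}-\tau)$ and $\E(T_{\tau+1}-\tau\mid\calF_\tau)=\E T$. Taking expectations gives \eqref{R1}. The bounds \eqref{R2} are trivial if a chart never signals. Otherwise the first one follows with $\tau=n$. For the second, apply \eqref{R1} to both charts with $\tau=T\wedge T'$ and use $\PP(T\le\tau)+\PP(T'\le\tau)\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{identity}}

(i) Put
\[
 \Delta_i=T_{i+1}-T_i\ge0,\qquad d_i(n)=\E_1(\Delta_i\mid\calF_n).
\]
Then $\E_1\Delta_i=1$. Further, $d_i(n)$ is a function of $X_i,\ldots,X_n$, and $d_i(i-1)=1$. Hence $W_i(n)=\Lambda_{i,n}d_i(n)$, $n\ge i-1$, is a $\PP_0$-martingale which starts at $1$. Null sets cause no difficulty, since $\PP_0$ and $\PP_1$ are equivalent on each $\calF_n$. Observe that
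\begin{equation}\label{pivot}
 \Delta_i>0\quad\Longrightarrow\quad\text{the segment $[i,T_i]$ fires.}
\end{equation}

Let $n_i=i+M-1$. On the event $\{T>n_i\}\in\calF_{n_i}$ we have $T_i>n_i$. There $\Delta_i=0$ by \eqref{pivot}, and thus $W_i(n_i)=0$. Since $\{T\ge i\}\in\calF_{i-1}$, optional stopping at a bounded time yields
\[
 \PP_0(T\ge i)=\E_0[W_i(T\wedge n_i);\,T\ge i]
 =\E_0[\Lambda_{i,T}\,d_i(T);\ i\le T\le n_i].
\]
Summing over $i\ge1$, we obtain
\[
 \E_0T=\E_0\sum_{i=i_0}^T\Lambda_{i,T}\,d_i(T),\qquad i_0=\max(1,T-M+1).
\]
On $\{T=n\}$ a segment contained in $[i_0,n]$ fires, so $T_{i_0}=n$. On this event the sum of the $\Delta_i$ telescopes, and
\[
 \sum_{i=i_0}^nd_i(n)=\E_1(T_{n+1}-n\mid\calF_n)=\E_1T .
\]
This proves \eqref{ident} with $w_i=d_i(T)/\E_1T$.

We record a consequence. Call a chart {\em $K$-bounded} if every firing segment $[i,l]$ satisfies $\Lambda_{i,n}\le K$ for all $i\le n\le l$. For such a chart, \eqref{pivot} and $T_i\ge T$ show that $\Delta_i=0$ on the event $\{T=n,\ \Lambda_{i,n}>K\}\in\calF_n$, for $i\le n$. Hence $w_i=0$ whenever $\Lambda_{i,T}>K$, and
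\begin{equation}\label{bounded}
 \E_0T\le K\,\E_1T\qquad\text{for every $K$-bounded chart.}
\end{equation}

(ii) Now put $\Delta_i=\eins\{T_i\le N<T_{i+1}\}$ for $1\le i\le N$, so that $\sum_i\Delta_i=\eins\{T\le N\}$. Define $d_i$ and $W_i$ as before. Since $\Delta_i$ is a function of $X_i,\ldots,X_N$, we have $W_i(n)=\E_0(\Lambda_{i,N}\Delta_i\mid\calF_n)$ for $0\le n\le N$. Therefore
\[
 \PP_1(T\le N)=\sum_{i=1}^NW_i(0)=\E_0\sum_{i=1}^NW_i(T\wedge N).
\]
On $\{T>N\}$ all terms vanish. On $\{T=n\}$ with $n\le N$, the $d_i(n)$ sum to $1$. They vanish for $i\le n-M$, because then $T_i=T_{i+1}=n$. For the remaining $i$ we have $\Lambda_{i,n}\le\max(1,C_n)$. This proves the claim, and stationarity has not been used. \qed

\subsection{Proof of Theorem~\ref{NP}}

(i) Remove from the sets $A_j$ all strings which have an initial part with likelihood ratio greater than $K$. The resulting chart $T'$ is $K$-bounded, and $T'\ge T$. If a removed string occurs, then $V_K$ has signalled by its end. Hence $T\ge T'\wedge V_K$, and \eqref{R2} and \eqref{bounded} give
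\[
 \frac1{\E_1T}\le\frac1{\E_1T'}+\frac1{D(K)}
 \le\frac K{\E_0T'}+\frac1{D(K)}\le\frac K{\E_0T}+\frac1{D(K)} .
\]

(ii) We may assume $D=D(K)<\infty$. Let $V^{(i)}$ be the chart $V_K$ restarted at time $i$, and put
\[
 \Delta_i=V^{(i+1)}-V^{(i)},\qquad d_i(n)=\E_1(\Delta_i\mid\calF_n).
\]
Let $\rho_i$ be the first $n\in[i,i+M-1]$ with $\Lambda_{i,n}>K$, and $\rho_i=\infty$ if there is none. Then $V^{(i)}=\rho_i\wedge V^{(i+1)}$. In particular, $\Delta_i>0$ implies $V^{(i)}=\rho_i<\infty$.

We need two facts. First, the nonempty intervals $(V^{(i)},V^{(i+1)}]$ with $i\le n\le\rho_i$ are disjoint subsets of $(n,V^{(n+1)}]$. Taking conditional expectations of their total length gives
\begin{equation}\label{pending}
 \sum_{i:\ i\le n\le\rho_i}d_i(n)\le D .
\end{equation}
Second, if $\rho_i=\rho_l=n$ with $i<l$, then $V^{(i+1)}\le n$ and so $\Delta_i=0$. Hence, almost surely, at most one index $i$ has both $\rho_i=n$ and $d_i(n)>0$.

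Put $\kappa=\min(1,KD/\gamma)$. We let the segment $[i,n]$ fire if
\[
 \rho_i=n\qquad\text{and}\qquad U_n\le\kappa\,d_i(n)/D .
\]
This condition involves only $X_i,\ldots,X_n$ and is invariant under shifts, so it defines a buffer chart $T$ of length $M$. Since
\begin{equation}\label{mass}
 \E_1[d_i(\rho_i);\,\rho_i<\infty]=\E_1\Delta_i=1,
\end{equation}
segments fire with positive probability, and $T$ is finite.

By the second fact, $T$ is the first $n$ with $U_n\le g_n$, where $g_n=(\kappa/D)\sum_{i:\rho_i=n}d_i(n)$. The variable $g_n$ does not involve the marks, and $g_n\le1$ by \eqref{pending}. Thus $\PP(T=n)=\E[g_n;\,T\ge n]$ under either law. Summation over $n$ gives
\begin{equation}\label{comp}
 \sum_{i\ge1}\E[d_i(\rho_i);\,\rho_i\le T]=D/\kappa\qquad\text{for $\E=\E_0$ and $\E=\E_1$.}
\end{equation}

Since $\Lambda_{i,\rho_i}>K$, a change of measure in \eqref{mass} yields $\E_0[d_i(\rho_i);\,\rho_i<\infty]\le1/K$. The event $\{\rho_i\le T\}$ is contained in $\{\rho_i<\infty\}\cap\{T\ge i\}$, and $\{T\ge i\}$ is independent of $X_i,X_{i+1},\ldots$ Therefore \eqref{comp} implies $D/\kappa\le\E_0T/K$, that is, $\E_0T\ge KD/\kappa\ge\gamma$.

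Under $\PP_1$, the same independence gives
\[
 \PP_1(T\ge i)=\E_1[\Delta_i;\,T\ge i]
 =\E_1[d_i(\rho_i);\,\rho_i\le T]+\E_1[d_i(T);\,i\le T<\rho_i].
\]
Sum over $i$ and use \eqref{comp} and \eqref{pending}. We get $\E_1T\le D/\kappa+D$, and $D/\kappa=\max(D,\gamma/K)$.

(iii) The function $KD(K)$ is non-decreasing, tends to $0$ as $K\to0$, and is at least $K$. So $0<K_*\le\gamma$. For $K>K_*$ we have $D(K)\ge\gamma/K$, and (i) gives $D_{\opt}(\gamma)\ge\gamma/(2K)$. For $K<K_*$ we have $D(K)<\gamma/K$, and (ii) gives $D_{\opt}(\gamma)\le2\gamma/K$. Let $K\to K_*$. \qed

\subsection{The run length of a moving count}

We use two classical results. The {\em ballot theorem} \cite{Takacs67} concerns $M$ exchangeable integer-valued variables which are at most $1$ and have sum $h\ge1$. It states that their partial sums reach $h$ for the first time at step $M$ with probability $h/M$. {\em Harris' inequality} \cite{Harris60} states that two decreasing events in independent Bernoulli variables are non-negatively correlated.

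Estimates of the following type are known \cite{Naus82,Janson84,AGW90}. We include a proof because we need a version which is uniform in all parameters.

\begin{lemma}\label{count}
Let $Z_1,Z_2,\ldots$ be i.i.d.\ Bernoulli variables with success probability $p\in(0,1)$, let $1\le s\le M$, and put $T^{[s]}=\inf\{n\ge M:J_n\ge s\}$. Then
\[
 \E T^{[s]}\le1/a_p(s)+M .
\]
If $s-Mp\ge\sqrt{Mq}$, then also $\E T^{[s]}\ge1/a_p(s)-3M$.
\end{lemma}

\begin{proof}
Write $T=T^{[s]}$, $b=b_p$ and $a=a_p(s)$. For $0\le t\le M$,
\[
 J_{M+t}=J_M+\sum_{l=1}^t(Z_{M+l}-Z_l).
\]
Given $J_M=x$ and $J_{2M}=y$, the summands are exchangeable and at most $1$. The event $T=2M$ requires $x<s=y$. So the ballot theorem gives
\[
 \PP(T=2M)=\sum_{x<s}b(x)\,b(s)\,\frac{s-x}M=a .
\]

For $n\ge2M$ let $G_n=\{J_n\ge s,\ J_{n-1}<s,\ldots,J_{n-M}<s\}$. This event has probability $a$ and depends only on $Z_{n-2M+1},\ldots,Z_n$. Moreover, $\{T=n\}=G_n\cap\{T>n-M\}$. Given $Z_{n-M+1},\ldots,Z_n$, both events in this intersection are decreasing in the earlier variables, and the second does not depend on the variables conditioned on. Harris' inequality gives the left-hand bound in
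\begin{equation}\label{sandwich}
 a\,\PP(T>n-M)\le\PP(T=n)\le a\,\PP(T>n-2M),
\end{equation}
and independence gives the right-hand bound. Summing over $n\ge2M$, we find
\[
 a(\E T-M)\le1,\qquad 1-\PP(T<2M)\le a\,\E T .
\]
It remains to show $\PP(T\le2M)\le3Ma$ when $s-Mp\ge\sqrt{Mq}$.

Fix $x,y<s$ and consider an outcome with $J_M=x$, $J_{2M}=y$ and $T=M+t\le2M$. Exchange $Z_l$ and $Z_{M+l}$ for $t<l\le M$. This reflects the above walk after its first visit to $s-x$. The map is injective and preserves probabilities, and the new block totals are $x+y-s$ and $s$. Hence
\[
 \PP(T\le2M)\le2\PP(S\ge s)+b(s)\sum_{x,y<s}b(x+y-s)
 =2\PP(S\ge s)+b(s)\,e_p(s-1).
\]
The last term is at most $Ma$. Finally, the binomial identity $\E[S-Mp;\,S\ge s]=sq\,b(s)$ and the bound $e_p(s)\ge s-Mp$ yield
\[
 \PP(S\ge s)\le\frac{Mq\,b(s)}{s-Mp}\le(s-Mp)\,b(s)\le Ma .\qedhere
\]
\end{proof}

In control, $T^{\pre}$ for the binary chart has the law of $T^{[r]}-M+1$ with $p=1/2$. This proves \eqref{gammabounds}.

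\subsection{Proof of Theorem~\ref{main}}

We begin with (ii). The variable $M-S$ is binomial with mean $Mq$ and variance $Mpq\ge Mq/2$, and $M-r>Mq-2\sqrt{Mq}$. By the Berry--Esseen theorem, $\PP(S\ge r)=\PP(M-S\le M-r)$ is bounded below by a positive absolute constant, once $Mq$ exceeds an absolute constant $m_0$. If $Mq\le m_0$, then $\PP(S\ge r)\ge p^M\ge e^{-2m_0}$. Now \eqref{R2} gives $\ARL(B)\le\E T^{[r]}\le M/\PP(S\ge r)\le C_0M$.

In (i), the upper bound for $\ARL(B)$ follows from Lemma~\ref{count} and $T^{\pre}\le T$. We prove the lower bound in three steps.

\medskip\noindent{\em Step 1: Reduction to a pair of laws.}
Let $P_1$ be the law of $\ve_1+m$. Define $P_0$ by
\[
 \frac{dP_1}{dP_0}(y)=2p\quad(y\ge0),\qquad\frac{dP_1}{dP_0}(y)=2q\quad(y<0).
\]
Then $P_0$ is a probability law with $P_0[0,\infty)=1/2$. Let $T$ and $T^{\pre}$ be the run lengths of the valid chart $A$; we may assume $\ARL(A)<\infty$. Validity gives $\E_0T\ge\gamma$. For $K>0$ put
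\[
 H=\bigl(1/D(K)+K/\gamma\bigr)^{-1}.
\]
By Theorem~\ref{NP}(i), $\E_1T\ge H$. We claim that
\begin{equation}\label{prerun}
 \ARL(A)\ge H-2M .
\end{equation}
We may assume $H>2M$.

Let $\pi$ be the probability of $\{T^{\pre}<M\}$ when the pre-run data have law $F$ and the later data have law $P_0$. Consider independent observations whose law is $F$ in the pre-run and then alternates between $P_0$ and $F$ in blocks of length $M$. This is an in-control process. Each passage from $F$ to $P_0$ gives an independent chance $\pi$ of a signal. Validity therefore implies $\pi\le2M/\gamma$. In model \eqref{obs}, a change of measure and \eqref{R2} now give
\[
 \PP(T^{\pre}<M)\le\PP_1(V_K\le M)+K\pi\le\frac M{D(K)}+\frac{2MK}\gamma\le\frac{2M}H<1 .
\]
On $\{T^{\pre}\ge M\}$ we have $T=T^{\pre}$. In particular $T$ is finite with positive probability, so $\E_1T<\infty$. Applying \eqref{R1} with $\tau=T^{\pre}$, we obtain $\ARL(A)\ge(1-2M/H)\,\E_1T\ge H-2M$.

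\medskip\noindent{\em Step 2: Comparison with moving counts.}
Since $Mq\ge r-Mp\ge2\sqrt{Mq}$, we have $4\le Mq\le M/2$. The function $2\sqrt x-x$ decreases for $x\ge1$, so
\[
 r-M/2\ge M/2-Mq+2\sqrt{Mq}\ge2\sqrt{M/2}.
\]
Thus \eqref{gammabounds} applies.

A full buffer with count $s$ has the likelihood ratio $K_s=(2p)^s(2q)^{M-s}$. Fix an integer $s\ge Mp+\sqrt{Mq}$ and $\delta\in(0,1)$, and take $K=K_{s-1}/\delta$. Then $s-1\ge Mp$, whence $K\ge1$. We show that
\begin{equation}\label{Dlower}
 D(K)+4M\ge(1-\delta)/a_p(s).
\end{equation}
If $s>M$, no segment of length at most $M$ has a likelihood ratio above $K$, and both sides are infinite. So let $s\le M$ and $D(K)<\infty$. At time $V=V_K$ choose the first index $i$ in the buffer with $\Lambda_{i,V}>K$. Then $\tau=i+M-1$ is a stopping time with $V\le\tau\le V+M$. A likelihood ratio falls below $\delta$ with $\PP_1$-probability at most $\delta$, so $\PP_1(\Lambda_{V+1,\tau}<\delta\mid\calF_V)\le\delta$. Outside this event we have $\Lambda_{i,\tau}>K_{s-1}$, that is, $J_\tau\ge s$. By \eqref{R1},
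\[
 (1-\delta)\,\E_1T^{[s]}\le D(K)+M ,
\]
and Lemma~\ref{count} gives \eqref{Dlower}.

From \eqref{gammabounds} and $K\ge1$ we also have $\gamma/K+4M\ge1/(Ka_{1/2}(r))$. The increasing function $h(x,y)=(1/x+1/y)^{-1}$ satisfies $h(x+t,y+t)\le h(x,y)+t$, because its partial derivatives sum to at most $1$. Consequently,
\[
 H+4M\ge\frac1{a_p(r)}\Bigl(\frac u{1-\delta}+\frac v\delta\Bigr)^{-1},
 \qquad u=\frac{a_p(s)}{a_p(r)},\quad v=\frac{K_{s-1}\,a_{1/2}(r)}{a_p(r)} .
\]
Combining this with \eqref{prerun} and optimizing over $\delta$, we arrive at
\begin{equation}\label{uv}
 \ARL(A)+6M\ge\frac1{(\sqrt u+\sqrt v)^2\,a_p(r)} .
\end{equation}

\medskip\noindent{\em Step 3: Choice of $s$.}
Put
\[
 \theta=\log\frac pq,\qquad\eta=\log\frac r{M-r}-\theta\in(0,\infty].
\]
The function $\log(x/(1-x))$ is convex on $[1/2,1)$, and its derivative at $p$ is at least $1/q$. Hence
\begin{equation}\label{eta}
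 \frac\theta\eta\le\frac c{1-c},\qquad
 \eta\ge\frac{r-Mp}{Mq}\ge\frac4{r-Mp}.
\end{equation}
A monotone coupling gives $e_p(r)\ge e_{1/2}(r)-M(p-1/2)$. Also $M(p-1/2)=c(r-M/2)\le c\,e_{1/2}(r)$. As $b_p(r)=K_r\,b_{1/2}(r)$, it follows that
\begin{equation}\label{vbound}
 v\le e^{\theta(s-1-r)}/(1-c).
\end{equation}
For $r<M$, the integer $r$ is a mode of the binomial law with success probability $r/M$. Therefore
\begin{equation}\label{bbound}
 b_p(s)\le b_p(r)\,e^{-\eta(s-r)}\qquad\text{for all integers }s .
\end{equation}
For $r=M$ we read $1/\eta=0$. The two choices below are then $s=M$ and $s=M+1$, for which $u=1$ and $u=0$, so \eqref{bbound} is not needed.

{\em First choice.} Let $s=r-j$ with $j=\lfloor1/(2\eta)\rfloor$. By \eqref{eta}, $j\le(r-Mp)/8$, so $s\ge Mp+\sqrt{Mq}$. Since $e_p$ is non-decreasing, \eqref{bbound} gives $u\le e^{1/2}$. Put $n=j+1\ge1/(2\eta)$. From $c=\tanh(\theta/2)/\tanh((\theta+\eta)/2)$ and $\coth(\eta/2)\le1+2/\eta\le1+4n$ we obtain
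\[
 \frac1{1-c}=\frac{1+\cosh\theta}2+\frac{\sinh\theta}2\coth\frac\eta2
 \le\frac{1+e^\theta}2+2n\sinh\theta
 \le\frac{1+e^{n\theta}}2+2\sinh(n\theta).
\]
With $z=e^{-n\theta}$, \eqref{vbound} yields $v\le(1+z)/2+1-z^2\le25/16$. Hence
\[
 (\sqrt u+\sqrt v)^2\le(e^{1/4}+5/4)^2<13/2 .
\]

{\em Second choice.} Let $s=r+j+1$ with $j=\lfloor t/\eta\rfloor$ and $t=\frac83\log(1/c)$. We have $e_p(s)\le e_p(r)+j+1$ and $e_p(r)\ge r-Mp\ge4/\eta$. By \eqref{bbound},
\[
 u\le e^{-\eta(j+1)}\bigl(1+\eta(j+1)/4\bigr)\le e^{-3t/4}=c^2 .
\]
By \eqref{vbound} and \eqref{eta},
\[
 v\le\frac{e^{tc/(1-c)}}{1-c}=\frac{c^{-8c/(3-3c)}}{1-c}.
\]

For the better of the two choices, $(\sqrt u+\sqrt v)^2\le R(c)$. Now \eqref{uv} is the asserted lower bound. The last inequality in (i) follows from $6R(c)+1\le40$. \qed

\subsection{Proof of Corollary~\ref{small}}

Suppose that $k\to\infty$ and that $c$ is bounded away from $1$. Since $r-Mp=(1-c)k\sqrt M/2$, we have $(r-Mp)^2/(Mq)\to\infty$. From $r-Mp\le e_p(r)\le r-Mp+\sqrt{Mq}$ we get $e_p(r)\sim r-Mp$. The probabilities $b_p(s)$ decrease for $s\ge Mp$, so Chebyshev's inequality gives
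\[
 (r-Mp)\,b_p(r)\le2\,\PP\Bigl(S-Mp\ge\frac{r-Mp}2\Bigr)\le\frac{8Mq}{(r-Mp)^2}\to0 .
\]
The same estimates hold with $1/2$ in place of $p$. Together with \eqref{gammabounds}, they show that
\begin{equation}\label{asym}
 Ma_p(r)\sim(r-Mp)\,b_p(r)\to0,\qquad
 \gamma\sim\frac1{a_{1/2}(r)}\sim\frac M{(r-M/2)\,b_{1/2}(r)} .
\end{equation}

Now let $c\to0$. Then $R(c)\to1$, and by \eqref{asym} the additive terms in Theorem~\ref{main}(i) are negligible. As $B$ itself is valid, both $\ARL(B)$ and $\inf_A\ARL(A)$ are asymptotic to $1/a_p(r)$. The last equivalence in the corollary follows from $b_p(r)=K_rb_{1/2}(r)$ and $r-Mp=(1-c)(r-M/2)$. \qed

\subsection{Proofs for Section~\ref{Compare}}

\begin{proof}[Proof of Proposition~\ref{classic}]
Let $M'\le M$ be the sample size and $\ell=\lfloor M/M'\rfloor$, so that $M/2\le\ell M'\le M$. The event of a signal in the first $\ell$ samples depends on the first $M$ signs. Its in-control probability is at most $\ell M'/\gamma\le M/\gamma$. Hence its out-of-control probability $\pi$ satisfies
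\[
 \pi\le\PP(S\ge s)+K_{s-1}M/\gamma\qquad\text{for every integer }s .
\]
Fix $t>0$ and take $s=r-\lfloor t/\eta\rfloor$. By \eqref{bbound}, $\PP(S\ge s)\le b_p(r)\,e^t(1+1/\eta)$. Using \eqref{vbound} and \eqref{asym}, we find
\[
 \frac\pi{Ma_p(r)}\le e^t\,\frac{1+1/\eta}{r-Mp}+(1+o(1))\,\frac{e^{-t\theta/\eta}}{1-c}.
\]
The first term tends to $0$, since $r-Mp\to\infty$ and $\eta(r-Mp)\ge(r-Mp)^2/(Mq)\to\infty$. Moreover,
\[
 \frac\theta\eta\ge4\,\frac rM\Bigl(1-\frac rM\Bigr)\frac c{1-c},
\]
which is bounded away from $0$. As $t$ is arbitrary, $\pi=o(Ma_p(r))$.

Let $\beta$ be the out-of-control probability of a signal in one sample. Then $\ell\beta\le-\log(1-\pi)\le\pi/(1-\pi)$. So the ARL of the classic chart is $M'/\beta\ge M(1-\pi)/(2\pi)$. This is of larger order than $1/a_p(r)+M\ge\ARL(B)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sharp}]
The mean waiting time for $M$ consecutive ones is $(p^{-M}-1)/q$. Thus $\gamma\sim2^{M+1}$. In model \eqref{obs} the binary chart satisfies $\PP(T^{\pre}<M)\le Mp^M\to0$, so \eqref{R1} gives $\ARL(B)\sim1/(qp^M)$.

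Fix $0<x<1$ and $0<y<(1-x)/(2(1+x))$. Let $\omega$ be the binary word of length $M$ whose only zero is at position $\lceil M/2\rceil$. Let the chart $A$ signal at time $n$ if either
\begin{itemize}
\item[(a)] the last $M$ signs are all ones and $U_n\le x$, or
\item[(b)] the last $M$ signs form the word $\omega$ and $U_n\le y$.
\end{itemize}
Once a run of ones has reached length $M$, rule (a) signals before the next zero with probability $\sum_{l\ge0}x\,(p(1-x))^l=x/(q+px)$.

Consider fair signs. By Wald's identity, rule (a) alone has mean run length at least $(2^{M+1}-2)(1+x)/(2x)$. Rule (b) alone has mean run length at least $2^M/y$. Indeed, for its run length $T$, the expected number of firing segments starting at some $i\le T$ equals $y2^{-M}\E T$ and is at least $1$. By \eqref{R2}, the run length of $A$ satisfies
\[
 \frac1{\E_0T}\le(1+o(1))\,2^{-M}\Bigl(\frac x{1+x}+y\Bigr).
\]
The last bracket is smaller than $1/2$, and pre-run data reduce the in-control ARL by less than $M$. Hence $A$ is valid for large $M$.

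Out of control, consider the following events for $2\le i\le M^2-2M$. Let $E_i'$ be the event that $Z_{i-1}=0$ and that, for some $n\in[i+M-1,i+2M-1]$, we have $Z_i=\cdots=Z_n=1$ and $U_n\le x$. Let $E_i''$ be the event that the segment $[i,i+M-1]$ fires by rule (b). Then
\[
 \PP_1(E_i')\sim qp^M\frac x{q+px},\qquad\PP_1(E_i'')=qp^M\,\frac yp .
\]
Any two distinct events in this list are either incompatible or prescribe ones at no fewer than $3(M/2-1)$ fixed positions. So the probabilities of all pairwise intersections sum to $O(M^4p^{3M/2})$. Bonferroni's inequality and \eqref{R2} yield
\[
 \frac1{\ARL(A)}\ge\frac{\PP_1(T\le M^2)}{M^2}
 \ge(1+o(1))\,qp^M\Bigl(\frac x{q+px}+\frac yp\Bigr).
\]
Letting $y$ increase to its upper bound proves the first inequality.

The expression in braces in the proposition equals $1$ at $x=1$, and its derivative there is $q-1/(4p)<0$. Hence its supremum exceeds $1$. Finally, the expression tends to $3/2$ if we let first $p\to1$ and then $x\to0$.
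\end{proof}

\begin{thebibliography}{99}

\bibitem{AGW90} Arratia, R., Gordon, L. and Waterman, M.~S. (1990). The Erd\H os--R\'enyi law in distribution, for coin tossing and sequence matching. {\em Ann. Statist.} 18, 539--570.

\bibitem{BPP95} Benjamini, I., Pemantle, R. and Peres, Y. (1995). Martin capacity for Markov chains. {\em Ann. Probab.} 23, 1332--1346.

\bibitem{CW87} Champ, C.~W. and Woodall, W.~H. (1987). Exact results for Shewhart control charts with supplementary runs rules. {\em Technometrics} 29, 393--399.

\bibitem{GFN12} Gu\'epi\'e, B.~K., Fillatre, L. and Nikiforov, I. (2012). Sequential detection of transient changes. {\em Sequential Anal.} 31, 528--547.

\bibitem{GO81} Guibas, L.~J. and Odlyzko, A.~M. (1981). String overlaps, pattern matching, and nontransitive games. {\em J. Combin. Theory Ser. A} 30, 183--208.

\bibitem{Harris60} Harris, T.~E. (1960). A lower bound for the critical probability in a certain percolation process. {\em Proc. Cambridge Philos. Soc.} 56, 13--20.

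\bibitem{Janson84} Janson, S. (1984). Bounds on the distributions of extremal values of a scanning process. {\em Stochastic Process. Appl.} 18, 313--328.

\bibitem{Klein00} Klein, M. (2000). Two alternatives to the Shewhart $\bar X$ control chart. {\em J. Qual. Technol.} 32, 427--431.

\bibitem{Knoth21} Knoth, S. et al. (2021). A critique of a variety of ``memory-based'' process monitoring methods. arXiv:2110.10680.

\bibitem{Lai74} Lai, T.~L. (1974). Control charts based on weighted sums. {\em Ann. Statist.} 2, 134--147.

\bibitem{Lai95} Lai, T.~L. (1995). Sequential changepoint detection in quality control and dynamical systems. {\em J. Roy. Statist. Soc. Ser. B} 57, 613--658.

\bibitem{Lai98} Lai, T.~L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. {\em IEEE Trans. Inform. Theory} 44, 2917--2929.

\bibitem{LR05} Lehmann, E.~L. and Romano, J.~P. (2005). {\em Testing Statistical Hypotheses}, 3rd ed. Springer, New York.

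\bibitem{Li80} Li, S.-Y.~R. (1980). A martingale approach to the study of occurrence of sequence patterns in repeated experiments. {\em Ann. Probab.} 8, 1171--1176.

\bibitem{Lorden71} Lorden, G. (1971). Procedures for reacting to a change in distribution. {\em Ann. Math. Statist.} 42, 1897--1908.

\bibitem{Mou86} Moustakides, G.~V. (1986). Optimal stopping times for detecting changes in distributions. {\em Ann. Statist.} 14, 1379--1387.

\bibitem{Naus82} Naus, J.~I. (1982). Approximations for distributions of scan statistics. {\em J. Amer. Statist. Assoc.} 77, 177--183.

\bibitem{Pollak87} Pollak, M. (1987). Average run lengths of an optimal method of detecting a change in distribution. {\em Ann. Statist.} 15, 749--779.

\bibitem{PK13} Pollak, M. and Krieger, A.~M. (2013). Shewhart revisited. {\em Sequential Anal.} 32, 230--242.

\bibitem{RS09} Rafaj\l owicz, E. and Steland, A. (2009). A binary control chart to detect small jumps. {\em Statistics} 43, 295--311. arXiv:1001.1841.

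\bibitem{TH26} Tajer, A. and Heydari, J. (2026). Probability-maximizing change detection: finite-window optimality. arXiv:2609.02570.

\bibitem{Takacs67} Tak\'acs, L. (1967). {\em Combinatorial Methods in the Theory of Stochastic Processes}. Wiley, New York.

\end{thebibliography}

\end{document}
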